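\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\begin{document}
\renewcommand{\paragraph}[1]{\medskip\noindent\textbf{\emph{#1.}}}

\title{Partial Constraint Satisfaction over SPL Control-flow Graphs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{PCSPs over SPL Graphs: A Short Proof}
\institute{}
\maketitle

\begin{abstract}
In this note, we revisit the Partial Constraint Satisfaction Problem (PCSP) over Series-Parallel-Loop (SPL) graphs. These are the control-flow graphs of programs built from sequencing, conditionals, while loops, \texttt{break} and \texttt{continue}. Cai and Goharshady solve the problem over such a graph $G$ and a domain $D$ in time $O(|G|\cdot|D|^6)$, using a dynamic program with a separate recurrence for each kind of node in an SPL decomposition. We give a shorter, self-contained proof that uses one rule: eliminate each variable when it stops being one of the four special vertices of a subprogram. Correctness is a single identity, and the runtime follows by counting the variables that remain. The proof also lowers the exponent. After one linear pass over the decomposition, and with unit-time operations on costs, it finds an optimal assignment in time $O(|G|\cdot|D|^5)$.

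\keywords{Structured Programs \and Control-flow Graphs \and Partial Constraint Satisfaction \and Variable Elimination}
\end{abstract}

\section{Introduction}

\paragraph{CSP and PCSP}
A Constraint Satisfaction Problem (CSP) over a graph asks for a value at every vertex such that each edge accepts the pair of values at its ends. In the partial version (PCSP)~\cite{FW}, each edge charges a price for that pair, and the cheapest assignment is sought. Both problems contain graph coloring and are NP-hard. Compilers meet them on control-flow graphs, in register allocation~\cite{SPL}, redundancy elimination~\cite{CGlospre,Klospre} and bank selection~\cite{Kbank}.

\paragraph{Efficient PCSP Algorithms}
A classical exact method removes the variables one at a time, minimizing over each in turn. It is the nonserial dynamic programming of Bertel\`e and Brioschi~\cite{BB}, also known as bucket elimination~\cite{Dechter}, and its speed depends on the order of the variables. The closely related method of dynamic programming over a tree decomposition was applied to PCSPs by Koster, van Hoesel and Kolen~\cite{KHK}.

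\paragraph{Control-flow Graphs and their Sparsity}
Thorup~\cite{Thorup} proved that the control-flow graphs (CFGs) of structured programs have bounded treewidth, by listing their vertices according to the syntax. Later work studied the effect of particular language constructs~\cite{GMT,KLS}. Cai, Goharshady, Hitarth and Lam~\cite{SPL,SPLlong} described structured CFGs by a grammar with series, parallel and loop operations, whose parse trees are called SPL decompositions. The main theorem of Cai and Goharshady~\cite{CG} is that dynamic programming over such a tree solves any PCSP in time $O(|G|\cdot|D|^6)$. Their analysis charges $O(|D|^6)$ to each of the $n$ nodes of the tree and takes $n=O(|G|)$.

\paragraph{Our Contribution}
We give a short proof of this theorem with the stronger bound $O(n+|G|\cdot|D|^5)$. As in~\cite{CG}, the decomposition is available and operations on costs take unit time. We use the decomposition only to order the variables. Elimination is correct in every order, so no recurrence has to be designed or verified for any SPL operation. It remains to count variables: a parallel operation leaves four, a series operation five, and a loop six that lie on edges. This already gives the exponent $6$. The six variables of a loop never occur in the same step, which gives $5$.

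The ingredients are classical. The elimination step is that of~\cite{BB,Dechter}, and reading an order off the syntax is Thorup's idea. The exponent $5$ is also what the treewidth analyses of~\cite{Thorup,GMT} lead one to expect, and its analogue for register allocation appears in~\cite{SPLlong}. What we add is a direct argument for all PCSPs over SPL graphs, which needs no tree decomposition and invokes no earlier result.

\paragraph{Organization}
Section~\ref{sec:spl} recalls the definitions. Section~\ref{sec:alg} contains the whole proof. Section~\ref{sec:app} applies it to compiler optimization, and Section~\ref{sec:cmp} compares it with previous proofs.

\section{SPL Decompositions}\label{sec:spl}

\paragraph{Structured Programs}
We consider the programs of~\cite{CG,SPL}, where $\epsilon$ stands for a statement that does not jump:
\[
\begin{array}{rl}
P := & \epsilon \mid \texttt{break} \mid \texttt{continue} \mid P;P\\
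     & \mid \texttt{if}~\varphi~\texttt{then}~P~\texttt{else}~P~\texttt{fi}
       \mid \texttt{while}~\varphi~\texttt{do}~P~\texttt{od}.
\end{array}
\]

\paragraph{SPL Graphs~\cite{SPL}}
The CFGs of these programs are the \emph{SPL graphs}. Each is a directed graph with four distinct \emph{special} vertices $(S,T,B,C)$, for start, terminate, break and continue. We call its other vertices \emph{inner}. The \emph{atomic} graphs $A_\epsilon$, $A_{\texttt{break}}$ and $A_{\texttt{continue}}$ have no inner vertices and a single edge, which is $(S,T)$, $(S,B)$ and $(S,C)$, respectively.

\paragraph{SPL Operations}
Sequencing, \texttt{if} and \texttt{while} correspond to three operations. Their operands are disjoint SPL graphs $H_i$ with special vertices $(S_i,T_i,B_i,C_i)$.
\begin{enumerate}
\item \emph{Series.} $H_1\otimes H_2$ identifies $T_1$ with $S_2$, $B_1$ with $B_2$, and $C_1$ with $C_2$. The merged vertices are called $M$, $B$ and $C$, and the special vertices are $(S_1,T_2,B,C)$.
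\item \emph{Parallel.} $H_1\oplus H_2$ identifies each special vertex of $H_1$ with its counterpart in $H_2$. The four merged vertices keep their roles.
\item \emph{Loop.} $H_1^\circledast$ extends $H_1$ by four new vertices $(S,T,B,C)$, which become the special ones, and the edges $(S,S_1)$, $(S,T)$, $(T_1,S)$, $(C_1,S)$ and $(B_1,T)$.
\end{enumerate}
The operations touch only special vertices. Hence:
\begin{quote}
$(\ast)$ An inner vertex of an operand belongs to no other operand and keeps exactly the edges it had.
\end{quote}

\paragraph{SPL Decompositions}
An \emph{SPL decomposition} of $G=(V,E)$ is an expression tree that builds $G$ from atomic graphs, with the special vertices recorded at each node. It is the parse tree of the program and is obtained from it in linear time. We write $n$ for its number of nodes and $|G|$ for $|V|+|E|$. Clearly $|G|=O(n)$.

A parallel operation may duplicate an edge between special vertices. Our proof is the same whether the copies are kept or merged. If they are kept, every leaf and every loop node contributes its own edge, so $n=O(|G|)$. If they are merged, $n$ can be larger, which is why we display it separately.

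\section{Our Algorithm}\label{sec:alg}

\paragraph{PCSP}
An instance consists of a graph $G=(V,E)$, whose vertices are also called \emph{variables}, a finite nonempty domain $D$, and costs $c(e,a,b)\in\mathbb{R}\cup\{\infty\}$ for $e\in E$ and $a,b\in D$. The task is to find an assignment $A:V\to D$ minimizing
\[
\sum_{e=(x,y)\in E} c(e,A(x),A(y)).
\]

\paragraph{Our Setting}
The graph $G$ is given with an SPL decomposition. Evaluating, adding and comparing costs take unit time.

\paragraph{Eliminating a Variable~\cite{BB,Dechter}}
A \emph{table} on a set of variables is an array holding a cost for each assignment to that set. We say that it \emph{mentions} those variables. We start with one table for each edge, so the objective is the sum of all tables. To \emph{eliminate} $v$, replace the tables $f_1,\dots,f_k$ that mention $v$ by the single table
\[
g=\min_{v}\,(f_1+\dots+f_k)
\]
on their other variables. Here the minimum is over the values of $v$, and an empty sum is $0$. With each entry of $g$, store a value of $v$ that attains it. This step \emph{involves} $v$ and the variables of $g$.

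The sum $h$ of the untouched tables does not depend on $v$, so
\begin{equation}\label{eq:elim}
\min_v\,(h+f_1+\dots+f_k)=h+g.
\end{equation}
Thus the step preserves the optimum, and the stored value of $v$ extends any optimal assignment after the step to an optimal assignment before it. Once all variables are eliminated, in any order, the tables are constants that add up to the optimum. Looking up the stored values in reverse order gives an optimal assignment.

\paragraph{Our Order}
We eliminate vertices as they stop being special. Formally, the list $\sigma(H)$ of the inner vertices of $H$ is empty if $H$ is atomic, and otherwise
\begin{align*}
\sigma(H_1\otimes H_2)&=\sigma(H_1),\ \sigma(H_2),\ M,\\
\sigma(H_1\oplus H_2)&=\sigma(H_1),\ \sigma(H_2),\\
\sigma(H_1^\circledast)&=\sigma(H_1),\ S_1,\ T_1,\ B_1,\ C_1.
\end{align*}
The algorithm eliminates $\sigma(G)$ and then the four special vertices of $G$.

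\begin{lemma}\label{lem:five}
Start from the edge tables of an SPL graph $H$ and eliminate $\sigma(H)$. Then every step involves at most five variables.
\end{lemma}

\begin{proof}
We use induction on the decomposition. An atomic graph needs no steps. Otherwise, by $(\ast)$, the steps of $\sigma(H_i)$ use only edge tables of the operand $H_i$ and tables made by earlier steps of $\sigma(H_i)$, and they produce tables on vertices of $H_i$. They therefore run as they would in $H_i$ alone, and the induction hypothesis covers them.

If $H$ is a series or parallel composition, at most five vertices are now left. If $H=H_1^\circledast$, the only new edge at $S_1$ is $(S,S_1)$, so the step for $S_1$ involves only variables among $S_1,T_1,B_1,C_1,S$. Since $B$ and $C$ lie on no edge, the last three steps involve only variables among $T_1,B_1,C_1,S,T$. \qed
\end{proof}

\paragraph{Runtime}
It remains to add up the work.

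\begin{theorem}\label{thm:main}
Given an SPL graph $G$ with an $n$-node SPL decomposition, and assuming unit-time operations on costs, the optimum and an optimal assignment of any PCSP over $G$ with domain $D$ can be found in time $O(n+|G|\cdot|D|^5)$.
\end{theorem}

\begin{proof}
The algorithm is correct by~\eqref{eq:elim}. One traversal of the decomposition produces the order in time $O(n)$. We file each table under its earliest variable in this order, setting constants aside. When the turn of $v$ comes, all earlier variables are gone, so the tables filed under $v$ are exactly those that mention it.

Every step involves at most five variables: this is Lemma~\ref{lem:five} for $\sigma(G)$, and only four variables remain afterwards. A step that removes $k$ tables thus takes time $O((k+1)\cdot|D|^5)$. There are $|V|$ steps, and each of the $|E|+|V|$ tables ever created is removed at most once. The total is $O(|G|\cdot|D|^5)$, and recovering the assignment takes $|V|$ further lookups. \qed
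\end{proof}

The bound is always $O(n\cdot|D|^5)$, and it is $O(|G|\cdot|D|^5)$ under the convention $n=O(|G|)$ of~\cite{CG}. It therefore implies the main theorem of that paper.

\section{Applications in Compiler Optimization}\label{sec:app}

The proof accommodates the variants used in~\cite{CG}. Vertex costs are $|V|$ additional tables with one variable each, and they do not change which variables a step involves. Each variable may also range over its own nonempty subset of $D$. Finally,~\eqref{eq:elim} holds for costs in any totally ordered commutative monoid in which $a\le b$ implies $a+d\le b+d$, such as integer pairs in lexicographic order. The bounds below assume the setting of Theorem~\ref{thm:main} and omit the $O(n)$ traversal.

\paragraph{Register Allocation}
In the formulation of~\cite{CG}, the value at a vertex says which of at most $m$ live variables, if any, occupies each of $r$ registers. Hence $|D|\le(m+1)^r$, and the runtime is $O(|G|\cdot(m+1)^{5r})$. The exponent $5r$ is that of the dedicated algorithm in~\cite{SPLlong}, whereas the general algorithm in~\cite{CG} gives $6r$.

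\paragraph{LOSPRE}
Lifetime-optimal speculative partial redundancy elimination~\cite{CGlospre,Klospre} takes sets $U,I\subseteq V$ and asks for a cheapest set $L\subseteq V$. One pays for each vertex of $L$ and for each edge $(x,y)$ with $x\notin L\setminus I$ and $y\in U\cup L$. Membership in $L$ is a variable with two values, so the runtime is $O(|G|)$.

\paragraph{Bank Selection}
Here $D$ consists of the memory banks and a symbol for an unknown bank~\cite{Kbank}. Edges pay for switching banks, and a vertex that needs a particular bank has only that value available. The runtime is $O(|G|\cdot|D|^5)$.

\section{Comparison with Previous Proofs}\label{sec:cmp}

Nothing in this section is needed for Theorem~\ref{thm:main}.

\paragraph{SPL-based Dynamic Programming}
The proof in~\cite{CG} maintains the optimum of every subgraph for every assignment to its special vertices. It needs four recurrences, each with its own justification and runtime estimate, and compatibility relations between the assignments at a node and its children. It must also account for every edge exactly once. This leads to a subtracted correction for duplicate edges, which needs separate treatment when costs are infinite.

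In our proof,~\eqref{eq:elim} replaces the invariant, the recurrences and the compatibility relations. Each edge has one table from the outset, so nothing is counted twice or subtracted. The factor $|D|$ is saved because the four special vertices of a loop body are eliminated in succession, while~\cite{CG} minimizes over them jointly.

\paragraph{Treewidth-based Approaches}
The other known route bounds the treewidth of the CFG, builds a tree decomposition and runs a dynamic program over it~\cite{Thorup,KHK,Kbank,Klospre}. The general bound of $7$ for goto-free C~\cite{KLS} gives only the exponent $8$. To do better one must redo the width analysis for SPL graphs, where the reasoning of~\cite{Thorup,GMT} suggests width $2$ for the series-parallel part and one more for each of \texttt{break} and \texttt{continue}. Our proof can be seen as a shortcut through this route. It runs directly on a vertex order, so no bags are constructed or verified and no dynamic program over them has to be proved correct.

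\paragraph{Discussion}
A graph has treewidth at most $k$ exactly when it has an elimination order whose steps involve at most $k+1$ variables~\cite{B98}. Lemma~\ref{lem:five} thus shows that SPL graphs have treewidth at most $4$. For fixed $k$, a tree decomposition of width at most $k$, and from it such an order, can be found in linear time whenever one exists~\cite{B96}. With this heavier tool, the bound $O(|G|\cdot|D|^5)$ holds even if the SPL graph is given without a decomposition.

No choice of order can replace five by four on all SPL graphs. Let $J=(A_\epsilon\oplus A_{\texttt{break}})\oplus A_{\texttt{continue}}$ and $H_1=((J\otimes J)\oplus A_\epsilon)\otimes J$, and ignore edge directions. The start vertices of the three copies of $J$ form a triangle, and each is adjacent to $B_1$ and $C_1$. In $H_1^\circledast$, the path $B_1,T,S,C_1$ completes a subdivision of $K_5$, so the treewidth is $4$. This limits elimination orders only, and we claim no lower bound for other algorithms.

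\section{Conclusion}

We showed that PCSPs over SPL graphs are solved by eliminating each variable when it stops being special. With unit-time operations on costs, this takes time $O(|G|\cdot|D|^5)$ after one pass over the decomposition. The proof consists of one identity and one short induction, and it recovers the theorem of Cai and Goharshady with a factor of $|D|$ to spare.

\begin{thebibliography}{99}

\bibitem{BB} Bertel\`e, U., Brioschi, F.: Nonserial Dynamic Programming. Academic Press (1972)

\bibitem{B96} Bodlaender, H.L.: A linear-time algorithm for finding tree-decompositions of small treewidth. SIAM J. Comput. \textbf{25}(6), 1305--1317 (1996)

\bibitem{B98} Bodlaender, H.L.: A partial $k$-arboretum of graphs with bounded treewidth. Theor. Comput. Sci. \textbf{209}, 1--45 (1998)

\bibitem{CGlospre} Cai, X., Goharshady, A.K.: Faster lifetime-optimal speculative partial redundancy elimination for goto-free programs. In: SETTA, pp. 382--398 (2024)

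\bibitem{CG} Cai, X., Goharshady, A.K.: Efficient algorithms for partial constraint satisfaction problems over control-flow graphs. arXiv:2602.03588 (2026)

\bibitem{SPL} Cai, X., Goharshady, A.K., Hitarth, S., Lam, C.K.: Faster Chaitin-like register allocation via grammatical decompositions of control-flow graphs. In: ASPLOS, pp. 463--477 (2025)

\bibitem{SPLlong} Cai, X., Goharshady, A.K., Hitarth, S., Lam, C.K.: Series-parallel-loop decompositions of control-flow graphs. arXiv:2602.07627 (2026)

\bibitem{Dechter} Dechter, R.: Bucket elimination: a unifying framework for reasoning. Artif. Intell. \textbf{113}, 41--85 (1999)

\bibitem{FW} Freuder, E.C., Wallace, R.J.: Partial constraint satisfaction. Artif. Intell. \textbf{58}, 21--70 (1992)

\bibitem{GMT} Gustedt, J., M{\ae}hle, O.A., Telle, J.A.: The treewidth of Java programs. In: ALENEX, pp. 86--97 (2002)

\bibitem{KHK} Koster, A.M.C.A., van Hoesel, S.P.M., Kolen, A.W.J.: Solving partial constraint satisfaction problems with tree decomposition. Networks \textbf{40}, 170--180 (2002)

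\bibitem{Kbank} Krause, P.K.: Optimal placement of bank selection instructions in polynomial time. In: M-SCOPES (2013)

\bibitem{Klospre} Krause, P.K.: lospre in linear time. arXiv:2011.10789 (2020)

\bibitem{KLS} Krause, P.K., Larisch, L., Salfelder, F.: The tree-width of C. Discrete Appl. Math. \textbf{278}, 136--152 (2020)

\bibitem{Thorup} Thorup, M.: All structured programs have small tree width and good register allocation. Inf. Comput. \textbf{142}, 159--181 (1998)

\end{thebibliography}
\end{document}
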